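\documentclass[paper=letter]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\qEI}{\text{\textit{q}-EI}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Ordering the Batch in Parallel Bayesian Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the stochastic gradient estimator with which \citet{wang} maximize the
multi-points expected improvement, or $\qEI$. The $\qEI$ is a symmetric function of
its $q$ points, but the estimator differentiates a Cholesky factor and so depends on
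the order in which they are listed. We ask how much this order matters. With a fixed
order, a squared exponential kernel, and points at least $r$ apart, the worst-case
variance is $\Theta(r^{-2(q-1)})$ in dimension two or more, and is bounded in
dimension one. Standard pivoting removes the dependence on $r$ but leaves a factor
$4^q$. Our main result is that every batch has an order in which the variance is
$O(q^2\log q)$ times the posterior second moment of the objective's gradient, whatever
the prior, the data and the spacing. We obtain it from a nested sequence of
determinantal samples. The same argument lowers the classical sensitivity bound for a
pivoted triangular factor from order $2^q$ to order $q^{3/2}$. Our construction of
these orders takes exponential time, and we give a polynomial-time rule with variance
factor $q^{O(\log q)}$. Either rule gives a finite-time guarantee for stochastic
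gradient ascent with no separation constraint.

\section{Introduction}
We consider Bayesian optimization of an expensive function that can be evaluated at
$q$ points at once. A standard way to choose these points is to maximize the $\qEI$ of
\citet{ginsbourger}, the expected amount by which the best of the $q$ new values
improves on the best value seen so far.

\citet{wang} made this maximization practical. They write the posterior values at a
batch as a mean vector plus a Cholesky factor times a standard normal vector,
differentiate the sampled improvement, and use the result in stochastic gradient
ascent. This construction now underlies many Monte Carlo acquisition functions
\citep{wilson18,balandat}. To control its variance, they keep the points of the batch
a distance $r>0$ from each other and from past evaluations, and appeal to compactness.
The argument does not say how the variance depends on $r$ or on $q$, and their
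experiments take $r=10^{-5}$.

The estimator contains a choice that is easy to overlook. Relabeling the points leaves
the $\qEI$ unchanged but changes the Cholesky factor, so each batch has $q!$ unbiased
estimators of this form. We ask how bad the one in use can be, and whether one of the
others is always good.

\paragraph{Contributions}
Our main contribution is to show that a good order always exists. With it, the
variance is at most $4\kappa^2q(q+1)\log(2q+2)$, where $\kappa^2$ bounds the posterior
second moment of the objective's gradient at the batch. The separation of the points
and the condition number of their covariance matrix do not enter.

Behind this is a statement about positive definite matrices. Every such matrix has a
single symmetric permutation for which no leading principal minor, of any size, can be
increased by more than a polynomial factor by exchanging one index. We prove this in a
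summed form, with the best possible constant. We also give a polynomial-time rule that
achieves a quasi-polynomial factor.

We then show that the usual orders are much worse. For the squared exponential kernel
we find the exact exponent with which the fixed-order variance diverges as $r\to0$. We
also show that the variance under diagonal pivoting can be exponential in $q$, and
that no choice of matrix square root based on the covariance alone avoids linear
growth.

\paragraph{Related Work}
The best earlier bound we know of for our problem comes from numerical linear algebra.
\citet{chang} show that column pivoting bounds the first-order sensitivity of the
triangular factor in a QR factorization by a quantity of order $2^q$. The matrices of
\citet{kahan} show that pivoting can be this bad. Theorem~\ref{thm:pivot} carries
these facts over to the $\qEI$, and Corollary~\ref{cor:qr} replaces $2^q$ by $q^{3/2}$
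with a different order.

Several of our tools are known. The exchange ratios in Section~\ref{sec:notation}, and
the local search that bounds them, are those of \citet{gu}, who treat one prescribed
rank. Averaging over subsets weighted by determinants is the volume sampling method
\citep{deshpande,avron}, which also treats one size at a time. We need all ranks at
once, and use the stochastic domination of determinantal measures, which goes back to
\citet{lyons}, in the form proved by \citet{bbl}. For Gaussian elimination,
\citet{shah} show that some row order always has polynomial entry growth. We cite that
work from memory and have not compared proofs, so we claim no priority for the idea of
pivoting along nested determinantal samples.

The variance bounds for reparameterization gradients in \citet{domke} and \citet{kim}
treat the matrix factor as the parameter being optimized, so no factorization is
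differentiated. \citet{jankowiak} observe that Gaussian reparameterization gradients
can differ by mean-zero rotation terms that affect the variance. A term of this kind
is what we have to control. One can also avoid it by changing the estimator, for
instance by differentiating a posterior sample path \citep{wilson20} or by using the
symmetric square root (Section~\ref{sec:roots}). Our subject is the estimator built on
one Cholesky factor.

\paragraph{Outline}
Section~\ref{sec:problem} recalls the $\qEI$ and its gradient estimator.
Section~\ref{sec:algorithm} constructs the orders, and Section~\ref{sec:theory} states
their guarantees. Section~\ref{sec:compare} compares them with the fixed order, with
diagonal pivoting, and with other square roots. The theorems are proved in the
Appendix.

\section{Problem formulation and background}\label{sec:problem}
In this section we describe the model and the estimator of \citet{wang}, and define
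the variance that we study.

\subsection{Multi-points expected improvement}
We minimize a function $f$ over a compact set $\A\subset\R^d$. The prior on $f$ is a
Gaussian process with mean $\mu$ and kernel $k$, continuously differentiable in mean
square on a neighborhood of $\A$. We have noise-free values at $n\ge1$ distinct
points, and the least of these values is $f_n^\star$. Unless we say otherwise, moments
and probabilities are taken under the posterior, whose mean is $\mu_n$.

For a batch $X=(x_1,\ldots,x_q)$,
\[
\qEI(X)=\E\Big[\big(f_n^\star-\min_i f(x_i)\big)^+\Big].
\]
Let $Y_i=f(x_i)-\mu_n(x_i)$, and let $\Sigma=\Sigma(X)$ be the covariance matrix of
$Y$. We call $X$ \emph{regular} if $\Sigma$ is positive definite. We write $H_r$ for
the set of batches in $\A^q$ whose points are at least $r$ from each other and from
the observed points.

\subsection{The gradient estimator}
Let $X$ be regular and let $\Sigma=LL^T$ be the Cholesky factorization. Then
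$Z=L^{-1}Y$ is standard normal. Let $I$ be the index minimizing $f(x_i)$ if that
minimum is below $f_n^\star$, and let $I=0$ otherwise. Write $\partial_{m\ell}$ for
the derivative in the $\ell$th coordinate of $x_m$. Differentiating the improvement
with $Z$ held fixed gives the estimator $g\in\R^{qd}$, which is $0$ when $I=0$ and
otherwise has entries
\begin{equation}\label{eq:g}
g_{m\ell}=-\mathbf 1\{I=m\}\,\partial_\ell\mu_n(x_m)-\big((\partial_{m\ell}L)Z\big)_I .
\end{equation}
By Theorem~1 of \citet{wang}, $\E g=\nabla\qEI(X)$ at every regular batch.

To use a different order, we relabel the points, compute \eqref{eq:g}, and restore the
labels. The order may depend on $X$ and may be random, independently of $f$. It is
held fixed while we differentiate, so the estimator remains unbiased. We study
\[
V(X)=\E\|g-\nabla\qEI(X)\|^2
\qquad\text{relative to}\qquad
\kappa^2=\max_m\E\|\nabla f(x_m)\|^2 .
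\]
When the order is random, $V$ includes the average over orders.

\section{Algorithm}\label{sec:algorithm}
In this section we assign a cost to each order, give three rules for making it small,
and place them within stochastic gradient ascent.

\subsection{Notation}\label{sec:notation}
For $S\subseteq\{1,\ldots,q\}$, let $\Sigma_S$ be the principal submatrix on $S$, with
$\det\Sigma_\emptyset=1$, and let $\Sigma/S$ be its Schur complement. Define the
kriging weights by $\E[Y_i\mid Y_S]=\sum_{m\in S}W_S(i,m)Y_m$. For $m\in S$ and
$i\notin S$, write $S-m+i$ for $(S\setminus\{m\})\cup\{i\}$, and define the
\emph{exchange ratio}
\begin{equation}\label{eq:rho}
\rho_S(m,i)=\frac{\det\Sigma_{S-m+i}}{\det\Sigma_S}
=\frac{\Var(Y_i\mid Y_{S-m})}{\Var(Y_m\mid Y_{S-m})}
=W_S(i,m)^2+\Var(Y_i\mid Y_S)\,(\Sigma_S^{-1})_{mm}.
\end{equation}
For the last equality, note that the residual of $Y_i$ given $Y_{S-m}$ is the
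orthogonal sum of two terms. They are its residual given $Y_S$, and $W_S(i,m)$ times
the residual of $Y_m$ given $Y_{S-m}$. The latter residual has variance
$1/(\Sigma_S^{-1})_{mm}$. Let
\[
\nu(S)=\nu_\Sigma(S)=\sum_{m\in S,\ i\notin S}\rho_S(m,i).
\]

We identify an order with the chain $\emptyset=S_0\subset S_1\subset\cdots\subset S_q$
of its initial segments. The \emph{cost of point $i$} and the \emph{total cost} are
\begin{equation}\label{eq:cost}
c_i=\sum_{j:\ i\notin S_j}\Big(1+\sum_{m\in S_j}\rho_{S_j}(m,i)\Big),
\qquad
C=\sum_{i=1}^qc_i=\sum_{j=0}^{q-1}\big(q-j+\nu(S_j)\big).
\end{equation}

\subsection{Constructing the order}
Let $\pi_j$ be the distribution on sets of size $j$ with
$\pi_j(S)\propto\det\Sigma_S$. A \emph{determinantal order} is a random order in which
$S_j$ has law $\pi_j$ for every $j$. Theorem~\ref{thm:order} shows that one exists. It
can be computed, in time exponential in $q$, by solving a transportation problem
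between each pair of consecutive sizes.

The \emph{least-cost order} minimizes $C$. By \eqref{eq:cost}, it is a shortest path
through the lattice of subsets, and dynamic programming finds it in $O(2^qq^3)$
arithmetic operations.

For large $q$ we use the \emph{bisection order} of Algorithm~\ref{alg}. It starts from
\emph{diagonal pivoting}, which repeatedly selects a point of largest conditional
variance given the points already selected.

\begin{algorithm}
\caption{Bisection order}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a positive definite $s\times s$ matrix $\Sigma$.
\STATE If $s=1$, return its only index.
\STATE Let $T$ be the first $\lceil s/2\rceil$ indices chosen by diagonal pivoting.
\WHILE{$\rho_T(m,i)>2$ for some $m\in T$ and $i\notin T$}
\STATE Replace $T$ by $T-m+i$.
\ENDWHILE
\RETURN the bisection order of $\Sigma_T$, followed by that of $\Sigma/T$.
\end{algorithmic}
\end{algorithm}

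\subsection{Optimization of $\qEI$ without separation}\label{sec:sga}
Suppose that $\A$ is convex and $k$ is strictly positive definite. We extend the
estimator to all of $\A^q$ as follows. Discard the points of $X$ that have already
been observed, and keep one copy of each repeated point. The reduced batch is regular.
Order it by one of the rules above, compute \eqref{eq:g}, and assign zero to the
coordinates of the discarded points. We then iterate
\begin{equation}\label{eq:sga}
X_{t+1}=\Pi(X_t+\epsilon G_t),
\end{equation}
where $\Pi$ is the projection onto $\A^q$ and $G_t$ is the average of $M$ independent
copies of the estimator at $X_t$.

\subsection{Asynchronous parallel optimization}
In the asynchronous method of \citet{wang}, typically $q-1$ points are still being
evaluated and only one is optimized. Here the right order is simple: list the free
point last. Lemma~\ref{lem:derivative} then shows that the estimator for that point is
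$-\mathbf 1\{I=q\}\,\E[\nabla f(x_q)\mid Y]$, whose second moment is at most
$\kappa^2$. The difficulty arises only when one factorization serves several moving
points.

\section{Theoretical analysis}\label{sec:theory}
In this section we bound the costs of the three orders, convert these into variance
bounds, and draw the consequence for \eqref{eq:sga}.

\subsection{Variance of the gradient estimator}
Our first theorem concerns the matrix alone.

\begin{theorem}\label{thm:order}
Let $\Sigma$ be any positive definite $q\times q$ matrix.
\begin{enumerate}
\item A determinantal order exists, and it has $\E c_i\le q(q+1)/2$ for every $i$.
\item The least-cost order has $C\le\binom{q+2}{3}$, with equality when $\Sigma=\Id$.
\item The bisection order has $C\le q^{2\lceil\log_2q\rceil+2}$, and is computed in
$O(q^4\log q)$ arithmetic operations.
\end{enumerate}
\end{theorem}

The costs control the variance, and this gives our main result.

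\begin{theorem}\label{thm:variance}
At every regular batch, every order satisfies $V\le2\kappa^2(1+C)$. A determinantal
order satisfies
\[
V\le4\kappa^2\,q(q+1)\log(2q+2).
\]
In particular, at least one of the $q!$ orders satisfies this last bound.
\end{theorem}

The costs also control the derivative of the whole triangular factor, so the result is
not limited to the $\qEI$. We state this in the setting of \citet{chang}.

\begin{corollary}\label{cor:qr}
Every real matrix $B$ with $q$ linearly independent columns has a column order with
the following property. In that order, the derivative $\dot R$ of the triangular
factor in $B=QR$, in any direction $\dot B$, satisfies
\[
\|\dot R\|_F\le\binom{q+2}{3}^{1/2}\|\dot B\|_F .
\]
The constant cannot be replaced by one smaller than $\sqrt q$.
\end{corollary}

\begin{proof}
Take the least-cost order of $\Sigma=B^TB$. Then $R=L^T$ and $\dot\Sigma=FL^T+LF^T$,
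where $F=\dot B^TQ$ has $\|F\|_F\le\|\dot B\|_F$. Lemma~\ref{lem:derivative} and the
Cauchy--Schwarz inequality give $\|\dot L\|_F^2\le C\|F\|_F^2$, and
Theorem~\ref{thm:order} bounds $C$.

For the last claim, let $B^TB=\Id-(1-\delta)\mathbf 1\mathbf 1^T/q$, which is the same
in every order. As $\delta\downarrow0$, each weight
$W_{S_{q-1}}(q,m)=-(\Sigma^{-1})_{qm}/(\Sigma^{-1})_{qq}$ tends to $-1$. Take
$F=\mathbf 1e_q^T/\sqrt q$ and $\dot B=QF^T$. Then $\|\dot B\|_F=1$, and
Lemma~\ref{lem:derivative} gives $\dot L_{qq}\to\sqrt q$.
\end{proof}

\subsection{Convergence analysis}
The $\qEI$ need not be differentiable where two points meet. It does satisfy a
one-sided Taylor bound, and that is enough for the standard mini-batch argument
\citep{ghadimi}. Let $v_t$ be the mean of the estimator at $X_t$, which is
$\nabla\qEI(X_t)$ when $X_t$ is regular.

\begin{corollary}\label{cor:sga}
In the setting of Section~\ref{sec:sga}, let $f$ be twice continuously differentiable
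in mean square near $\A$. Suppose that $\E\|\nabla f(x)\|^2\le\bar\kappa^2$ and
$\E|u^T\nabla^2f(x)u|\le\Lambda$ for all $x\in\A$ and unit vectors $u$. With
determinantal orders and $0<\epsilon\le1/\Lambda$,
\[
\frac1T\sum_{t=0}^{T-1}\E\left\|\frac{\Pi(X_t+\epsilon v_t)-X_t}{\epsilon}\right\|^2
\le\frac{8\max_{\A^q}\qEI}{\epsilon T}+\frac{10\sigma^2}{M},
\qquad \sigma^2=4\bar\kappa^2q(q+1)\log(2q+2).
\]
With bisection orders the same holds for
$\sigma^2=2\bar\kappa^2(1+q^{2\lceil\log_2q\rceil+2})$.
\end{corollary}

\begin{proof}
Let $I$ be the winning index in the reduced batch at $X$. The improvement at $X+h$ is
at least $\mathbf 1\{I\ne0\}(f_n^\star-f(x_I+h_I))$, with equality at $h=0$. The
first-order Taylor remainder of $f$ at $x_m$ has mean absolute value at most
$\Lambda\|h_m\|^2/2$. Hence, for $X$ and $X+h$ in $\A^q$,
\begin{equation}\label{eq:semi}
\qEI(X+h)\ge\qEI(X)+\langle v,h\rangle-\tfrac\Lambda2\|h\|^2,
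\end{equation}
where the $m$th block of $v$ is $-\E[\nabla f(x_m);I=m]$. The same inequality, with a
larger constant, holds for all small $h$ and for the reduced batch alone. The $\qEI$
of that batch is differentiable, so $v$ is its gradient padded with zeros. Thus $v$ is
the mean of the estimator.

Put $D_t=(X_{t+1}-X_t)/\epsilon$. Projection onto a convex set gives
$\langle G_t,D_t\rangle\ge\|D_t\|^2$, so \eqref{eq:semi} yields
\[
\frac{\qEI(X_{t+1})-\qEI(X_t)}{\epsilon}
\ge\tfrac12\|D_t\|^2-\|G_t-v_t\|\,\|D_t\|
\ge\tfrac14\|D_t\|^2-\|G_t-v_t\|^2 .
\]
By Theorems~\ref{thm:order} and~\ref{thm:variance}, $\E\|G_t-v_t\|^2\le\sigma^2/M$.
Summing over $t$ shows that the average of $\E\|D_t\|^2$ is at most
$4\max\qEI/(\epsilon T)+4\sigma^2/M$. Since $\Pi$ is nonexpansive, the squared norm in
the statement is at most $2\|D_t\|^2+2\|G_t-v_t\|^2$.
\end{proof}

\section{Comparisons}\label{sec:compare}
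In this section we compare our orders with three alternatives. The comparisons are
worst-case theorems, and we make no claim about how often gradient ascent visits the
worst batches. The squared exponential kernel is $k(x,x')=\exp(-\|x-x'\|^2/2)$.

\subsection{Comparison with the fixed order}
The next theorem shows that, in a fixed order, the separation constraint is needed to
bound the variance exactly when $d\ge2$.

\begin{theorem}\label{thm:fixed}
Let $k$ be squared exponential, let $\A$ be a box, and let $q\ge2$. Fix any data set
with an observed point in the interior of $\A$, and use the order
$x_1,\ldots,x_q$.
\begin{enumerate}
\item If $d\ge2$, there are $0<K_1\le K_2<\infty$ such that, for all small $r$,
\[
K_1r^{-2(q-1)}\le\sup_{X\in H_r}V(X)\le K_2r^{-2(q-1)}.
\]
\item If $d=1$, then $V$ is bounded over all regular batches in $\A^q$.
\end{enumerate}
\end{theorem}

The worst batches place $q-1$ points on a short segment starting at an observed point.
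Their values then determine a derivative of order $q-1$ along the segment, and a very
small sideways move of one point changes what is determined. A uniformly random order
has the same exponent, since it selects the bad order with probability at least
$1/q!$.

\subsection{Comparison with diagonal pivoting}
Pivoting gives a bound free of $r$, but one that is exponential in $q$.

\begin{theorem}\label{thm:pivot}
Under diagonal pivoting, $V\le2\kappa^24^q$ at every regular batch. For each $q\ge2$
there is an instance with the squared exponential kernel on $\R^q$, a smooth mean and
one observation, in which $\kappa^2\le q$ and $V\ge4^{q-2}/2$.
\end{theorem}

\subsection{Comparison with other square roots}\label{sec:roots}
We may replace $L$ in \eqref{eq:g} by $R(\Sigma)$, for any locally differentiable map
$R$ with $R(\Sigma)R(\Sigma)^T=\Sigma$. Each order defines one such map.

\begin{theorem}\label{thm:roots}
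Let $R$ be chosen, possibly at random, by any rule that sees only $\Sigma(X)$. For
each $q\ge2$ there is an instance with $\kappa=1$ and $V\ge(q-1)/5$.
\end{theorem}

The symmetric square root attains $V=O(\kappa^2q)$. This follows from the inequality
$\|(B^TB)^{1/2}-(B'^TB')^{1/2}\|_F\le\sqrt2\|B-B'\|_F$ of \citet{araki}, which bounds
the sum over $m$ and $\ell$ of $\|\partial_{m\ell}\Sigma^{1/2}\|_F^2$ by $2\kappa^2q$.
In the worst case, a well-ordered Cholesky factor is therefore within a factor
$O(q\log q)$ of the best square root.

\section{Conclusions}
We showed that the order of the batch decides whether the worst-case variance of the
Cholesky gradient estimator for the $\qEI$ is unbounded, exponential in $q$, or
polynomial in $q$. Two gaps remain. We do not know how to find an order of polynomial
cost in polynomial time. We also do not know where, between $q$ and $q^2\log q$, the
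worst-case variance factor of the best covariance-based ordering rule lies.

\section*{Appendix: proofs of results in the main paper}
Whenever an order is fixed, we label the points so that $S_j=\{1,\ldots,j\}$. Let
$J_j$ be the diagonal projection onto the first $j$ coordinates, and let
$P_j=LJ_jL^{-1}$. Then $P_jY=\E[Y\mid Y_{S_j}]$, so the entries of $P_j$ are kriging
weights.

\begin{lemma}\label{lem:derivative}
If $\dot\Sigma=FL^T+LF^T$, then $\dot L=\sum_{m,j}F_{mj}D^{mj}$, where
\[
D^{mj}=(\Id-P_{j-1})e_me_j^T+Le_j\big(J_{j-1}L^{-1}e_m\big)^T .
\]
The rows of these matrices satisfy $\sum_{m,j}\|D^{mj}_{i\cdot}\|^2\le c_i$ for each
$i$. In particular,
\begin{equation}\label{eq:dL}
\partial_{m\ell}L=\sum_jw^{m\ell}_jD^{mj},
\quad\text{where}\quad
w^{m\ell}_j=\Cov(\partial_\ell f(x_m),Z_j)
\quad\text{and}\quad
\sum_{\ell,j}(w^{m\ell}_j)^2\le\kappa^2 .
\end{equation}
\end{lemma}

\begin{proof}
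The derivative $\dot L$ is the unique lower triangular solution of
$\dot LL^T+L\dot L^T=\dot\Sigma$. Indeed, for a solution of the homogeneous equation,
$L^{-1}\dot L$ is both lower triangular and skew-symmetric, and so vanishes.

Since $\Id-P_{j-1}=L(\Id-J_{j-1})L^{-1}$, the matrix $D^{mj}$ is supported on rows
$j,\ldots,q$ and columns $1,\ldots,j$. It is therefore lower triangular. With
$u=J_{j-1}L^{-1}e_m$, we have
\[
D^{mj}=e_me_j^T+L(e_ju^T-ue_j^T).
\]
The matrix in parentheses is skew-symmetric, so $D^{mj}$ solves the equation for
$F=e_me_j^T$. The formula for general $F$ follows by linearity.

Row $i$ of $D^{mj}$ vanishes if $j>i$. Let $j\le i$ and $S=S_{j-1}$, so that
$i\notin S$. The two terms defining $D^{mj}$ occupy different columns, and
$\|J_{j-1}L^{-1}\|_F^2=\tr\Sigma_S^{-1}$. Hence
\[
\sum_m\|D^{mj}_{i\cdot}\|^2
=1+\sum_{m\in S}W_S(i,m)^2+L_{ij}^2\tr\Sigma_S^{-1}
\le1+\sum_{m\in S}\rho_S(m,i),
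\]
by \eqref{eq:rho} and $L_{ij}^2\le\Var(Y_i\mid Y_S)$. Summing over $j\le i$ gives
$c_i$.

Finally, $\Cov(\partial_\ell f(x_m),Y_i)=(Lw^{m\ell})_i$, so $\partial_{m\ell}\Sigma$
has the required form with $F=e_m(w^{m\ell})^T$. Bessel's inequality gives
$\|w^{m\ell}\|^2\le\Var\partial_\ell f(x_m)$, which completes \eqref{eq:dL}.
\end{proof}

We record one entry of \eqref{eq:dL} for later use. For $q\ge2$,
\begin{equation}\label{eq:corner}
\partial_{1\ell}L_{qq}=-W_{S_{q-1}}(q,1)\,\Cov(\partial_\ell f(x_1),Z_q).
\end{equation}

\begin{lemma}\label{lem:compose}
Let $\Sigma$ be positive definite, of size at most $q$. Then
\[
q+\nu_\Sigma(S)\le\big(1+\nu_\Sigma(T)\big)\cdot
\begin{cases}
q+\nu_{\Sigma_T}(S)&\text{if }S\subseteq T,\\
q+\nu_{\Sigma/T}(S\setminus T)&\text{if }T\subseteq S.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $S\subseteq T$, $m\in S$ and $i\notin T$. Write $Y_i$ as
$\sum_{j\in T}W_T(i,j)Y_j$ plus a residual independent of $Y_T$. The Cauchy--Schwarz
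inequality gives
\[
\Var(Y_i\mid Y_{S-m})\le
\Big(\sum_{j\in T}W_T(i,j)^2\Big)\sum_{j\in T}\Var(Y_j\mid Y_{S-m})+\Var(Y_i\mid Y_T).
\]
Divide by $\Var(Y_m\mid Y_{S-m})$, which is at least
$\Var(Y_m\mid Y_{T-m})=1/(\Sigma_T^{-1})_{mm}$. We obtain
\[
\rho_S(m,i)\le\Big(\sum_{j\in T}W_T(i,j)^2\Big)
\Big(1+\sum_{j\in T\setminus S}\rho_S(m,j)\Big)
+\Var(Y_i\mid Y_T)(\Sigma_T^{-1})_{mm}.
\]
By \eqref{eq:rho}, the sum of the right side over $m\in S$ and $i\notin T$ is at most
$\nu_\Sigma(T)(q+\nu_{\Sigma_T}(S))$. The remaining terms of $\nu_\Sigma(S)$ have
$i\in T\setminus S$ and sum to $\nu_{\Sigma_T}(S)$. This proves the first case.

For the second, Jacobi's identity $\det(\Sigma^{-1})_{S^c}=\det\Sigma_S/\det\Sigma$
gives $\nu_\Sigma(S)=\nu_{\Sigma^{-1}}(S^c)$. Apply the first case to $\Sigma^{-1}$
and $S^c\subseteq T^c$. Then use $(\Sigma^{-1})_{T^c}=(\Sigma/T)^{-1}$ and Jacobi's
identity again.
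\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We use two results of \citet{bbl}. By their Proposition~3.5, a determinantal measure
whose kernel is a positive contraction is strongly Rayleigh. By their Theorem~4.19, a
strongly Rayleigh measure conditioned on $|S|=j$ is stochastically dominated, in the
inclusion order, by the same measure conditioned on $|S|=j+1$, provided both sizes
have positive probability.

The measure $\det\Sigma_S/\det(\Id+\Sigma)$ is determinantal with kernel
$\Sigma(\Id+\Sigma)^{-1}$, and conditioning it on $|S|=j$ gives $\pi_j$. Thus
$\pi_{j+1}$ dominates $\pi_j$. By \citet{strassen}, the two can be coupled so that
$S_j\subset S_{j+1}$. The Markov chain with these couplings as consecutive joint laws
is a determinantal order.

Fix $i$ and $0\le j\le q-1$, and let $a_{ij}=P(i\in S_j)$. The map
$(S,m)\mapsto(S-m+i,m)$ is a bijection from the pairs with $m\in S$ and $i\notin S$ to
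the pairs $(S',m)$ with $i\in S'$ and $m\notin S'$. Also
$\pi_j(S)\rho_S(m,i)=\pi_j(S-m+i)$. Level $j$ therefore contributes exactly
\[
(1-a_{ij})+(q-j)a_{ij}
\]
to $\E c_i$. This is at most $q-j$, and summing over $j$ proves part 1.

Since $\sum_ia_{ij}=j$, the same formula gives
$\E C=\sum_{j=0}^{q-1}(j+1)(q-j)=\binom{q+2}{3}$. Some order has at most this cost.
When $\Sigma=\Id$, every exchange ratio is $1$ and every order has exactly this cost.
This proves part 2.

For part 3, let $q\ge2$. We claim that, for a matrix of size $s\le q$, every initial
segment $S$ of the bisection order has $q+\nu(S)\le q^{2\lceil\log_2s\rceil+1}$. This
is clear for $s=1$. For $s\ge2$, the set $T$ in Algorithm~\ref{alg} has
$1+\nu(T)\le1+s^2/2\le q^2$. Each initial segment either lies in $T$ or contains $T$,
so the claim follows from Lemma~\ref{lem:compose} and induction. The bound on $C$ now
follows from \eqref{eq:cost}.

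It remains to count operations. Let $\lambda_1\ge\cdots\ge\lambda_s$ be the eigenvalues
of $\Sigma$. After $j-1$ pivots, the conditional covariance differs from $\Sigma$ by a
matrix of rank $j-1$, so its largest eigenvalue is at least $\lambda_j$. Its largest
diagonal entry is then at least $\lambda_j/s$. With $t=|T|$, the initial set thus has
$\det\Sigma_T\ge s^{-t}\lambda_1\cdots\lambda_t$, while no principal minor of size $t$
exceeds $\lambda_1\cdots\lambda_t$. Each exchange more than doubles the determinant,
so there are at most $s\log_2s$ exchanges. Each takes $O(s^3)$ operations by
\eqref{eq:rho}. Summing over the recursion gives $O(q^4\log q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Fix an order. Lemma~\ref{lem:derivative} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:row}
\sum_{m,\ell}\|(\partial_{m\ell}L)_{i\cdot}\|^2
\le\sum_{m,\ell}\|w^{m\ell}\|^2\sum_j\|D^{mj}_{i\cdot}\|^2\le\kappa^2c_i .
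\end{equation}
If $N$ is standard normal and $\mathcal E$ is an event of probability $p>0$, Jensen's
inequality gives
\[
\E[N^2\mid\mathcal E]\le4\log\E[e^{N^2/4}\mid\mathcal E]\le4\log(\sqrt2/p).
\]
Let $p_i=P(I=i)$ and $\omega_i=\min\{1,\,4p_i\log(\sqrt2/p_i)\}$. Then
$\E[\langle b,Z\rangle^2;I=i]\le\omega_i\|b\|^2$ for every fixed vector $b$. The first
term of \eqref{eq:g} has norm at most $\kappa$, so \eqref{eq:row} yields
\[
V\le\E\|g\|^2\le2\kappa^2\Big(1+\sum_{i=1}^q\omega_ic_i\Big).
\]
Since $\omega_i\le1$, the first claim follows.

The probability that a given point wins does not depend on the order, and so neither
does its weight $\omega_i$. The entropy of $(p_0,\ldots,p_q)$ is at most $\log(q+1)$,
so $\sum_i\omega_i\le4\log(\sqrt2(q+1))$. Averaging over a determinantal order and
using Theorem~\ref{thm:order}, we get
\[
V\le2\kappa^2+4\kappa^2q(q+1)\log\big(\sqrt2(q+1)\big)
\le4\kappa^2q(q+1)\log(2q+2). \qedhere
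\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\tilde f=f-\mu$ be the centered prior process on $\R^d$, and let $z_1,\ldots,z_n$
be the observed points, with $z_1$ interior. Moments of $\tilde f$ are taken under the
prior, and we account for the data by including $\tilde f(z_1),\ldots,\tilde f(z_n)$
in every regression. Thus $Z_j$ is the normalized residual of $\tilde f(x_j)$ given
the data and $\tilde f(x_1),\ldots,\tilde f(x_{j-1})$. The process $\tilde f$ is smooth
in mean square. Its spectral density is positive everywhere, so the variables
$\partial^\alpha\tilde f(x)$ for distinct pairs $(\alpha,x)$ are linearly independent.
Also, $\kappa$ is bounded on $\A^q$.

\emph{Upper bound in part 1.} Let $y_1,\ldots,y_N\in\A$ differ from $x\in\A$, where
$N\le n+q$, and let $u_j=(x-y_j)/\|x-y_j\|$. The covariance of
$\partial^\alpha\tilde f(x)$ with $\tilde f(y)$ is $k(x,y)$ times a Hermite polynomial
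in $y-x$. Hence some linear combination $\eta$ of these derivatives, of order at most
$N$, has
\[
\Cov(\eta,\tilde f(y))=k(x,y)\prod_{j=1}^N\langle y-y_j,u_j\rangle .
\]
As a polynomial in $y-x$, the product has bounded coefficients. So $\Var\eta\le K$,
where $K$ depends only on $\A$, $n$ and $q$. The variable $\eta$ is uncorrelated with
every $\tilde f(y_j)$, and the Cauchy--Schwarz inequality gives
\[
\Var\big(\tilde f(x)\mid\tilde f(y_1),\ldots,\tilde f(y_N)\big)
\ge K^{-1}\prod_j\|x-y_j\|^2 .
\]
Let $X\in H_r$ with $r\le1$, and let $m\in S$ with $|S|\le q-1$. Apply this bound with
$x=x_m$, conditioning on the data and on the points in $S-m$. At most $q-2$ factors
come from the batch, and each distance is at least $r$. The nearest observed point is
at distance at least $r$. Every other observed point is at least half the minimum
spacing of the data away. Thus $\Var(Y_m\mid Y_{S-m})\ge K'r^{2(q-1)}$ for a constant
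$K'>0$. Since $\Var Y_i\le1$, \eqref{eq:rho} gives $C=O(r^{-2(q-1)})$, and
Theorem~\ref{thm:variance} applies.

\emph{Lower bound in part 1.} Let $\mathcal S$ consist of the data variables and
$\partial_1^j\tilde f(z_1)$ for $1\le j\le q-1$. Let $\eta_1$ be the residual of
$\partial_1^{q-1}\tilde f(z_1)$ given the rest of $\mathcal S$, and let $\eta_2$ be the
residual of $\partial_2\tilde f(z_1)$ given $\mathcal S$. Both are nonzero and lie in
the closed span of the process. So the two functions
$x\mapsto\Cov(\eta_a,\tilde f(x))$, $a=1,2$, are real analytic and not identically
zero. Fix an unobserved $x\in\A$ at which neither vanishes. Set
\[
x_j=z_1+jre_1\quad(1\le j\le q-1),\qquad x_q=x .
\]
This batch lies in $H_r$ for small $r$.

Given the data, regressing on $\tilde f(x_1),\ldots,\tilde f(x_{q-1})$ is the same as
regressing on the forward differences
\[
r^{-j}\sum_{a=0}^j(-1)^{j-a}\binom ja\tilde f(z_1+are_1),\qquad1\le j\le q-1 .
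\]
These converge in mean square to $\partial_1^j\tilde f(z_1)$. As $\mathcal S$ is
linearly independent, the regression coefficients $\beta_j(r)$ of $\tilde f(x)$
converge, and so does its residual. In particular,
$\beta_{q-1}(r)\to\Cov(\eta_1,\tilde f(x))/\Var\eta_1\ne0$. The weight on
$\tilde f(x_1)$ is
\[
W_{S_{q-1}}(q,1)=\sum_{j=1}^{q-1}(-1)^{j-1}j\,r^{-j}\beta_j(r),
\]
so $r^{q-1}W_{S_{q-1}}(q,1)$ has a nonzero limit. Moreover,
\[
\Cov(\partial_2\tilde f(x_1),Z_q)\to
\frac{\Cov(\eta_2,\tilde f(x))}{\Var(\tilde f(x)\mid\mathcal S)^{1/2}}\ne0 .
\]
Let $b$ be the last row of $\partial_{12}L$. By \eqref{eq:corner},
$\|b\|\ge K''r^{-(q-1)}$ for some $K''>0$ and all small $r$.

Under the posterior, $f(x_j)\to f(z_1)\ge f_n^\star$ in probability for $j<q$. Hence
$P(I=q)\ge P(f(x)<f_n^\star-1)-o(1)$, which exceeds some $p>0$ for small $r$. On
$\{I=q\}$ we have $g_{12}=-\langle b,Z\rangle$. A standard normal variable falls in a
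given interval of length $p$ with probability at most $p/2$. Therefore
$|g_{12}-\E g_{12}|\ge p\|b\|/2$ with probability at least $p/2$, and
$V\ge p^3\|b\|^2/8$.

\emph{Part 2.} For $d=1$, consider the divided differences
$\tilde f[z_1,\ldots,z_n,x_1,\ldots,x_j]$, $1\le j\le q$. By the Hermite--Genocchi
formula, they are smooth mean-square functions of $X$ on all of $\R^q$, including
where nodes coincide. Together with the data variables they span the same space as the
$n+q$ Hermite interpolation data at these nodes, so they are linearly independent for
every $X$. Gram--Schmidt orthonormalization, starting with the data variables, gives
variables $\zeta_j(X)$ that are smooth on $\R^q$. At regular batches,
$Z_j=\pm\zeta_j(X)$ with locally constant signs. Thus
$L_{ij}=\pm\Cov(\tilde f(x_i),\zeta_j(X))$ has bounded derivatives over the regular
batches in $\A^q$, and \eqref{eq:g} shows that $V$ is bounded.
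\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Write $W_j=W_{S_j}$ and $U_{ij}=L_{ij}/L_{jj}$. Adding $Y_j$ to a regression gives,
for $m<j<i$,
\begin{equation}\label{eq:update}
W_j(i,j)=U_{ij},\qquad W_j(i,m)=W_{j-1}(i,m)-U_{ij}W_{j-1}(j,m).
\end{equation}
Under diagonal pivoting, $L_{ij}^2\le\Var(Y_i\mid Y_{S_{j-1}})\le L_{jj}^2$ for
$i\ge j$. So $|U_{ij}|\le1$, and $|W_j(i,m)|\le2^{j-m}$ by induction. For $m<a$ we have
$(L^{-1})_{am}=-W_{a-1}(a,m)/L_{aa}$. Hence, for $m\le j<i$,
\[
\Var(Y_i\mid Y_{S_j})(\Sigma_{S_j}^{-1})_{mm}
=\Var(Y_i\mid Y_{S_j})\sum_{a=m}^j(L^{-1})_{am}^2
\le1+\sum_{a=m+1}^j4^{a-1-m}\le4^{j-m}.
\]
By \eqref{eq:rho}, $1+\sum_{m\le j}\rho_{S_j}(m,i)\le1+\frac23(4^j-1)\le4^j$. Thus
$C\le\sum_{j<q}(q-j)4^j\le\frac49\,4^q$, and Theorem~\ref{thm:variance} gives the upper
bound.

For the example we place the batch along the rows of a Kahan matrix. Choose
$0<\theta<1$ with $\theta^2(1+\theta)^{2(q-2)}>4^{q-2}/2$, and then $0<\delta<1$ with
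$\theta^2+\delta^2/(1-\delta^2)<1$. Let
\[
a_i=\delta^ie_i-\theta\sum_{j<i}\delta^je_j\in\R^q .
\]
For $i>j$, the squared distance from $a_i$ to the span of $a_1,\ldots,a_{j-1}$ is
strictly less than $\delta^{2j}$, which is the value for $a_j$. Diagonal pivoting on
their Gram matrix therefore selects the order $1,\ldots,q$ without ties. There
$U_{ij}=-\theta$ for $i>j$, and \eqref{eq:update} gives
$W_{q-1}(q,1)=-\theta(1+\theta)^{q-2}$.

Observe $f(0)=0$, take $\mu(0)=0$, and set $x_i=\tau a_i$. As $\tau\downarrow0$,
$Y_i/\tau\to\langle a_i,\xi\rangle$ in mean square, where $\xi=\nabla(f-\mu)(0)$ is
standard normal. So for small $\tau$ the pivot order is unchanged, the weights converge
to those above, and $\Cov(\partial_qf(x_1),Z_q)\to1$. By \eqref{eq:corner}, we can fix
$\tau$ with $(\partial_{1q}L_{qq})^2>4^{q-2}/2$.

Finally, let $\mu$ be smooth, equal to $0$ near the origin and near
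$x_1,\ldots,x_{q-1}$, and equal to $-\Delta$ near $x_q$. Then $\mu_n=\mu$ and
$\kappa^2\le q$. As $\Delta\to\infty$, almost surely $I=q$ eventually, and
$g_{1q}\to-((\partial_{1q}L)Z)_q$ in mean square by dominated convergence. The limit
has variance greater than $4^{q-2}/2$, so any large $\Delta$ gives the example.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
We use instances with $\Sigma=\Id$, so that $R$ has the same law in all of them. For
$i\ne m$, let $\dot R^{im}=\dot R^{mi}$ be the derivative of $R$ at $\Id$ in the
direction $e_ie_m^T+e_me_i^T$. Differentiating entry $(i,m)$ of $RR^T=\Sigma$ gives
\[
\langle\dot R^{im}_{i\cdot},R_{m\cdot}\rangle
+\langle R_{i\cdot},\dot R^{im}_{m\cdot}\rangle=1 .
\]
The rows of $R(\Id)$ are unit vectors, so
$\|\dot R^{im}_{i\cdot}\|^2+\|\dot R^{im}_{m\cdot}\|^2\ge1/2$. Summing over pairs
shows that some index $i$ has
$\sum_{m\ne i}\E\|\dot R^{im}_{i\cdot}\|^2\ge(q-1)/4$.

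Fix this $i$ and distinct points $x_0,\ldots,x_q\in\R$. Let
$f=\mu+\sum_{j=0}^q\phi_j\xi_j$, with independent standard normal $\xi_j$. Choose
smooth $\phi_j$ with $\phi_j(x_m)=\mathbf 1\{j=m\}$ and
$\phi_j'(x_m)=\mathbf 1\{j=i\ne m\}$. Let $\mu$ be smooth, equal to $-\Delta$ near
$x_i$ and to $0$ near the other points, and observe $f(x_0)=0$. At the batch
$(x_1,\ldots,x_q)$ we have $\Sigma=\Id$ and $\kappa=1$. For $m\ne i$, the derivative of
$\Sigma$ in $x_m$ is $e_ie_m^T+e_me_i^T$. Given $R$, as $\Delta\to\infty$ the $m$th
entry of the estimator tends in mean square to
$-\langle\dot R^{im}_{i\cdot},Z\rangle$. Applying Fatou's lemma to the conditional
variances gives $\liminf_{\Delta\to\infty}V\ge(q-1)/4$, so any large $\Delta$
suffices.
\end{proof}

\end{document}
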